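\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{deff}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\eop}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\pf}{\noindent{\sl Proof.} }
\newcommand{\law}[1]{\par\smallskip\noindent{\sc #1.} }
\newcommand{\step}[1]{\par\smallskip\noindent{\sl #1} }
\newcommand{\ca}{\stackrel{\bullet}{\rightarrow}}
\newcommand{\bCL}{\mathbf{CL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\three}{\mathbf{3}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
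\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{\bf Stable models by Gaussian elimination, and a classification of three-valued fixed point semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The well-founded fixed point operation violates the pairing identity, the law behind Gaussian elimination. We show that its failure is described exactly by the stable semantics. When the atoms of a ground normal logic program are eliminated in finitely many blocks, using the well-founded fixed point at each step, the result is a partial stable model, and every partial stable model is obtained with two blocks. Over arbitrary complete lattices, the double dagger identity characterizes the stable fixed points in a similar way.

We then consider all semantics that assign a nonempty set of fixed points to each precision-monotonic three-valued system of equations, subject to renaming, monotonicity, splitting and functoriality laws. Exactly seven are closed under elimination, among them the Kripke--Kleene, partial stable and partial supported semantics. Exactly three are single-valued and satisfy the pairing identity as an inequality: the Kripke--Kleene semantics, the well-founded semantics and its dual.
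\end{abstract}

\section{Introduction}

A system of fixed point equations is usually solved one variable at a time. For least fixed points of monotonic functions, this method of Gaussian elimination is justified by the pairing identity \cite{Bekic,BakkerScott}, one of the axioms of iteration theories \cite{BE}.

Logic programs with negation call for other fixed points. The Kripke--Kleene \cite{Fitting85}, supported, well-founded \cite{VRS} and stable \cite{GL,Prz} semantics have a common description in approximation fixed point theory, cf.\ \cite{DMT,Fitting02}. Carayol and \'Esik \cite{CE} tested the well-founded fixed point against the axioms of iteration theories, and found that the pairing, double dagger and composition identities fail. Their counterexample to the pairing identity is the program $p\leftarrow\neg q$, $q\leftarrow\neg p$. Its well-founded model leaves both atoms undefined, whereas eliminating $p$ gives the equation $q=q$, so that $q$ becomes false and $p$ true. Our starting point is that this wrong answer is a stable model.

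In this paper, we first determine what the failing identities compute. For every ground normal program, elimination in finitely many blocks produces a partial stable model, and all partial stable models arise in this way (Theorem~\ref{thm-gauss}). For finite programs this gives a definition of stable models without reducts or unfounded sets: they are the two-valued results of eliminating the atoms in some order in Kleene's logic, always taking the least solution of a single equation. Over arbitrary complete lattices, the double dagger identity produces exactly the stable fixed points, and the composition identity produces all fixed points (Theorem~\ref{thm-values}).

We then ask which semantics the laws of fixed point operations allow. We consider semantics that assign a nonempty set of fixed points to every precision-monotonic three-valued system, and that obey set-valued forms of the laws found valid in \cite{CE}. Exactly seven of them are closed under elimination (Theorem~\ref{thm-seven}). Exactly three are single-valued and satisfy the pairing identity as an inequality (Theorem~\ref{thm-three}). None of these laws mentions negation or the truth order. Yet once we require that $p\leftarrow p$ makes $p$ false, only the partial stable semantics remains in the first list, and only the well-founded semantics in the second. Earlier constructions of stable models and earlier axiomatic work are discussed in Remarks~\ref{rem-earlier} and~\ref{rem-dix}.

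\section{Bilattices and fixed points}

When $p$ is a monotonic function on a complete lattice $A$, we write $\mu p$ or $\mu x.p(x)$ for its least fixed point, which is also the least $x$ with $p(x)\le x$. The greatest fixed point is $\nu p$. Elements of $A\times A$ are written $\bx=(x,x')$ and carry the \emph{precision} and \emph{truth} orders
\begin{eqnarray*}
\bx\le_p\by &\Leftrightarrow& x\le y \mbox{ and } x'\ge y',\\
\bx\le_t\by &\Leftrightarrow& x\le y \mbox{ and } x'\le y'.
\end{eqnarray*}
Meet and join with respect to $\le_p$ are denoted $\otimes$ and $\oplus$. A pair is \emph{consistent} if $x\le x'$. Functions are ordered pointwise.

The category $\bCL$ of \cite{CE} has the complete lattices as objects. A morphism $f:A\ca B$ is a $\le_p$-monotonic function $f=\langle f_1,f_2\rangle:A\times A\to B\times B$. For a morphism with source $A\times B$ we write $f(\bx,\by)$, and $f_i(x,y;x',y')$ for its components.

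We recall the following notions from \cite{DMT,CE}. For $f:A\ca A$, let
\[
s_1(x')=\mu x.f_1(x,x'),\qquad s_2(x)=\mu x'.f_2(x,x'),\qquad S(f)(x,x')=(s_1(x'),s_2(x)).
\]
The functions $s_1,s_2$ are anti-monotonic, so $S(f)$ is $\le_p$-monotonic. Its fixed points are fixed points of $f$, called \emph{stable}. The $\le_p$-least of them is the \emph{well-founded fixed point} $f^\ddag$. If $f\le_p g$, then $S(f)\le_p S(g)$ and hence $f^\ddag\le_p g^\ddag$. For $f:A\times C\ca A$, the formula $f^\ddag(\bz)=f(-,\bz)^\ddag$ therefore defines a morphism $C\ca A$.

Every fixed point $\ba$ of $f$ satisfies $s_1(a')\le a$ and $s_2(a)\le a'$. We call it \emph{lower stable} if $s_1(a')=a$, and \emph{upper stable} if $s_2(a)=a'$. The \emph{mirror} map $\bx^\sim=(x',x)$ reverses $\le_p$. Conjugation by it takes morphisms to morphisms and exchanges lower and upper stability.

\section{Some laws of iteration categories}
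\label{sec-laws}

A dagger operation on $\bCL$ maps each $f:A\times C\ca A$ to a morphism $f^*:C\ca A$. We list the laws we need in functional notation.

\law{Parameter identity}
The operation commutes with substitution into the parameter. In particular, $f^*(\bz)=f(-,\bz)^*$. For this reason we omit the parameters below.

\law{Fixed point identity} $f(f^*)=f^*$.

\law{Permutation identity}
Permuting the variables of a system permutes its solution accordingly.

\law{Splitting identity}
The solution of $\bx=f(\bx,\by)$, $\by=g(\by)$ is $(f^*(g^*),g^*)$.

\law{Weak functorial implication}
If $\Delta:A\ca A^n$ is the diagonal and $f\circ\Delta=\Delta\circ g$, then $f^*=\Delta(g^*)$.

\law{Pairing identity}
The solution of the system
\begin{equation}
\label{eq-sys}
\bx=f(\bx,\by),\qquad \by=g(\bx,\by)
\end{equation}
is $\langle f,g\rangle^*=(f^*(h^*),h^*)$, where $h(\by)=g(f^*(\by),\by)$.

\law{Double dagger identity}
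If $F(\bx,\bx)=f(\bx)$ for all $\bx$, then $f^*=F^{**}$.

\law{Composition identity}
If $f=g\circ h$, then $f^*=g((h\circ g)^*)$.

\medskip

It is shown in \cite{CE} that $^\ddag$ satisfies the first five laws and none of the last three. The splitting identity goes back to \cite{VGD}. The first six laws together imply all identities of iteration categories \cite{BE}. We will also use the following weakening of the sixth.

\law{Pairing inequality}
$\langle f,g\rangle^*\le_p(f^*(h^*),h^*)$, with $h$ as above.

\medskip

It says that elimination may add information to the solution of a system but cannot lose any.

\section{The identities that fail}

\begin{prop}
\label{prop-elim}
Consider the system {\rm(\ref{eq-sys})} in $\bCL$. Suppose that $\varphi:B\ca A$ is such that $\varphi(\by)$ is a lower stable fixed point of $f(-,\by)$ for every $\by$. Let $h(\by)=g(\varphi(\by),\by)$, and let $\bb$ be a lower stable fixed point of $h$. Then $(\varphi(\bb),\bb)$ is a lower stable fixed point of $\langle f,g\rangle$. The same holds for upper stability, and hence for stability.
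\end{prop}

\pf Let $k=\langle f,g\rangle$ and $\ba=\varphi(\bb)$. Clearly $(\ba,\bb)$ is a fixed point of $k$. Put
\[
(r,v)=\mu(x,y).k_1(x,y;a',b')\le(a,b),\qquad (c,c')=\varphi(v,b').
\]
Since $(v,b')\le_p\bb$, we have $c'\ge a'$. Thus $f_1(r,v;c',b')\le f_1(r,v;a',b')=r$, and the lower stability of $(c,c')$ gives $c\le r$. It follows that
\[
h_1(v,b')=g_1(c,v;c',b')\le g_1(r,v;a',b')=v.
\]
By the lower stability of $\bb$ we get $v=b$. But then $(c,c')=\ba$, so $a\le r$ and $(r,v)=(a,b)$. The claim about upper stability is the mirror image. \eop

\begin{cor}
\label{cor-ineq}
For $^\ddag$, the right-hand side of the pairing identity is a stable fixed point of the system. In particular, $^\ddag$ satisfies the pairing inequality.
\end{cor}

We now determine all values that the right-hand sides of the other two identities can take.

\begin{thm}
\label{thm-values}
Let $f:A\times C\ca A$ and $\psi:C\ca A$ in $\bCL$.
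\begin{enumerate}
\item[\rm(a)] $\psi(\bz)$ is a stable fixed point of $f(-,\bz)$ for all $\bz$ iff $\psi=F^{\ddag\ddag}$ for some $F:A\times A\times C\ca A$ with $F(\bx,\bx,\bz)=f(\bx,\bz)$.
\item[\rm(b)] $\psi(\bz)$ is a fixed point of $f(-,\bz)$ for all $\bz$ iff there are a complete lattice $B$ and morphisms $g:B\times C\ca A$ and $h:A\times C\ca B$ with $f(\bx,\bz)=g(h(\bx,\bz),\bz)$ and $\psi(\bz)=g(k^\ddag(\bz),\bz)$, where $k(\by,\bz)=h(g(\by,\bz),\bz)$.
\end{enumerate}
\end{thm}

\pf (a) Suppose that $F$ is given, fix $\bz$ and drop it from the notation. Let $\bb=F^{\ddag\ddag}$. Apply Proposition~\ref{prop-elim} to $\langle F,F\rangle$ with $\varphi=F^\ddag$, so that $h=\varphi$ and $\varphi(\bb)=\bb$. We find that $(\bb,\bb)$ is stable. If $r=\mu x.f_1(x,b')$, then $F_1(r,r;b',b')=r$, and hence $(b,b)\le(r,r)$. So $\bb$ is a lower stable fixed point of $f$, and it is upper stable for the same reason.

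Conversely, given $\psi$, define the morphism
\[
F(\bx,\by,\bz)=f\bigl((x,\;x'\wedge(y'\vee\psi_2(\bz))),\,\bz\bigr).
\]
By absorption, $F(\bx,\bx,\bz)=f(\bx,\bz)$. Fix $\bz$ and let $\ba=\psi(\bz)$. When $y'\le a'$, we have $F(\bx,\by)=f(x,x'\wedge a')$, and $S(F(-,\by))$ has the components
\[
t_1(x')=s_1(x'\wedge a'),\qquad t_2(x)=\mu x'.f_2(x,x'\wedge a').
\]
Here $t_1(x')\ge a=t_1(a')$ for all $x'$. Also $t_2(a)\le a'$, so $t_2(a)$ is a fixed point of $f_2(a,-)$ and must equal $a'$. Thus $\ba$ is stable for $F(-,\by)$. Any stable $(c,c')$ satisfies $c\ge a$ and $c'=t_2(c)\le t_2(a)=a'$. We have shown that $F^\ddag(\by)=\ba$ whenever $y'\le a'$. Consequently every upper stable fixed point $\by$ of $F^\ddag$ has $y'\le a'$ and so equals $\ba$. Hence $F^{\ddag\ddag}=\ba$.

(b) One direction follows from the fixed point identity. For the other, let $B$ be the complete lattice $(A\times A,\le_p)$, and define morphisms
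\[
h(\bx,\bz)=(f(\bx,\bz),f(\bx,\bz)^\sim),\qquad g((\bp,\bq),\bz)=\bp\oplus(\bq^\sim\otimes\psi(\bz)).
\]
By absorption, $g(h(\bx,\bz),\bz)=f(\bx,\bz)$. Fix $\bz$, and let $\ba=\psi(\bz)$ and $(\bp,\bq)=k^\ddag(\bz)$. Upper stability says that $\bq^\sim$ is the $\le_p$-greatest fixed point of $\bw\mapsto f(\bp\oplus(\bw\otimes\ba))$. As $\ba\le_p f(\bp\oplus\ba)$, we get $\ba\le_p\bq^\sim$. Lower stability now says that $\bp$ is the $\le_p$-least fixed point of $\bw\mapsto f(\bw\oplus\ba)$, which is $\ba$. Thus $g(\bp,\bq)=\ba$. \eop

The pairing inequality is also what is needed to single out $^\ddag$.

\begin{thm}
\label{thm-unique}
The operation $^\ddag$ is the only dagger operation on $\bCL$ that satisfies the parameter and splitting identities, the weak functorial implication and the pairing inequality, and that maps $p_1\times p_2:A\ca A$ to $(\mu p_1,\mu p_2)$ for all monotonic $p_1,p_2:A\to A$.
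\end{thm}

\pf The operation $^\ddag$ has the last property by definition, and the others by \cite{CE} and Corollary~\ref{cor-ineq}. Let $^*$ be any such operation and $f:A\ca A$. Put
\begin{equation}
\label{eq-split}
F(\bx,\by)=(f_1(x,y'),f_2(y,x')).
\end{equation}
Then $F(\bx,\bx)=f(\bx)$ and $F^*=S(f)$. The system $\bx=F(\bx,\by)$, $\by=f(\by)$ has the solution $(f^*,f^*)$ by functoriality, and the solution $(S(f)(f^*),f^*)$ by splitting. Hence $f^*$ is stable.

The system $\bx=F(\bx,\by)$, $\by=F(\by,\bx)$ also has the solution $(f^*,f^*)$. Eliminating $\bx$ gives $h(\by)=(f_1(y,s_2(y)),f_2(s_1(y'),y'))$, which has the form $p_1\times p_2$. If $f^\ddag=(a,a')$, then $p_1(a)=a$. By the pairing inequality, the first component of $f^*$ is at most $\mu p_1\le a$. Since $f^*$ is stable, it follows that $f^*=(a,s_2(a))=f^\ddag$. \eop

\begin{remark}{\rm
The inequality cannot be omitted. The $\le_p$-greatest stable fixed point is the mirror image of $^\ddag$ and has all the other properties.}
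\end{remark}

\section{Three-valued systems}

Let $\three=\{0,u,1\}$ consist of the consistent pairs $0=(0,0)$, $u=(0,1)$ and $1=(1,1)$ over the two-element lattice $\two$. Thus $0<_t u<_t 1$ and $u<_p 0,1$. Kleene's connectives $\wedge,\vee$ are minimum and maximum for $\le_t$, and $\neg$ exchanges $0$ and $1$.

For a set $V$ of atoms, we identify $\ba\in\three^V$ with the consistent pair $(a,a')$ over $\two^V$, where $a$ is the set of true atoms and $a'$ the set of atoms that are not false. We write $\bar c$ for the constant tuple with value $c$, and $\bot=\bar u$. For $X\subseteq V$, the tuple $\ba_X$ is the part of $\ba$ indexed by $X$, and $\ba[X:=c]$ is obtained from $\ba$ by giving all atoms in $X$ the value $c$. The poset $(\three^V,\le_p)$ is chain-complete and has all nonempty meets. Its maximal elements are the two-valued tuples.

A \emph{system} on $V$ is a $\le_p$-monotonic function $f:\three^V\to\three^V$. It has a $\le_p$-least fixed point $f^\dagger$, the \emph{Kripke--Kleene fixed point}, which lies below every $\ba$ with $f(\ba)\le_p\ba$. A ground normal program defines a system: its component at an atom $p$ is the disjunction of the bodies of the rules for $p$.

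An \emph{extension} of a system $f$ is a morphism $\hat f:\two^V\ca\two^V$ that agrees with $f$ on consistent pairs and satisfies $\hat f_1(x,y)\subseteq\hat f_2(y,x)$ for all $x,y$. The usual four-valued operator of a program is an extension, with equality in this condition.

\begin{deff}
Let $f$ be a system on $V$, let $\ba\in\three^V$, and let $(b,c)$ be one of $(1,u)$, $(u,0)$, $(0,u)$, $(u,1)$. A \emph{$(b,c)$-loop} of $\ba$ in $f$ is a nonempty set $X\subseteq V$ such that $\ba_X=\bar b$ and $f(\ba[X:=c])_X=\bar c$.
\end{deff}

Loops are a variant of the unfounded sets of \cite{VRS}. For programs, parts (b) and (c) below are forms of known facts, cf.\ \cite{SZ,DMT}.

\begin{lem}
\label{lem-ext}
Let $f$ be a system.
\begin{enumerate}
\item[\rm(a)] $f$ has an extension, which can be chosen to depend $\le_p$-monotonically on $f$.
\item[\rm(b)] For any extension, a fixed point of $f$ is lower stable iff it has no $(1,u)$-loop. It is stable iff it has neither a $(1,u)$-loop nor a $(u,0)$-loop.
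\item[\rm(c)] The well-founded fixed point of any extension is consistent.
\end{enumerate}
\end{lem}

\pf (a) Let $\hat f(\bx)$ be the $\le_p$-join of all $f(\bc)$ with $\bc$ consistent and $\bc\le_p\bx$. If $\bc\le_p(x,y)$ and $\bd\le_p(y,x)$ are consistent, then $c\subseteq x\subseteq d'$ and $d\subseteq y\subseteq c'$, so $\bc\oplus\bd$ is consistent. Hence $f_1(\bc)\subseteq f_1(\bc\oplus\bd)\subseteq f_2(\bc\oplus\bd)\subseteq f_2(\bd)$, which gives $\hat f_1(x,y)\subseteq\hat f_2(y,x)$.

(b) Let $\ba$ be a fixed point of $f$. If $X$ is a $(1,u)$-loop, then $f_1(a\setminus X,a')\subseteq a\setminus X$, so $s_1(a')\ne a$. Conversely, $a\setminus s_1(a')$ is a $(1,u)$-loop unless it is empty. For every extension we have $s_1\le s_2$. Thus, when $\ba$ is lower stable,
\begin{equation}
\label{eq-above}
a=s_1(a')\subseteq s_1(a)\subseteq s_2(a).
\end{equation}
In that case $a'\setminus s_2(a)$ consists of undefined atoms and is a $(u,0)$-loop unless it is empty. Conversely, a $(u,0)$-loop $X$ gives $f_2(a,a'\setminus X)\subseteq a'\setminus X$, so $s_2(a)\ne a'$.

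(c) Let $\hat f^\ddag=(a,a')$. From $s_1\le s_2$ we get $S(\hat f)(a',a)=(s_1(a),s_2(a'))\le_p(a',a)$. Hence $(a,a')\le_p(a',a)$. \eop

So the consistent stable fixed points do not depend on the extension. We call them the \emph{partial stable models} of $f$. There is a least one, again denoted $f^\ddag$, and it is monotonic in $f$. For a program these are its usual partial stable models and its well-founded model, and the two-valued ones are its stable models \cite{Prz,DMT}.

\begin{lem}
\label{lem-elim}
Consider a three-valued system of the form {\rm(\ref{eq-sys})}. Let $\varphi$ be $\le_p$-monotonic, with $\varphi(\by)$ a fixed point of $f(-,\by)$ for every three-valued $\by$, and let $\bb$ be a fixed point of $h(\by)=g(\varphi(\by),\by)$. If neither $\bb$ nor any $\varphi(\by)$ has a $(1,u)$-loop, then $(\varphi(\bb),\bb)$ has none. If they are all partial stable models, then so is $(\varphi(\bb),\bb)$.
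\end{lem}

\pf Take an extension $k$ of $\langle f,g\rangle$. For consistent $\by$ we have
\[
k_1(x,y;x',y')\subseteq k_1(x,y';x',y)\subseteq k_2(x',y;x,y'),
\]
so $k$ induces an extension of $f(-,\by)$. The proof of Proposition~\ref{prop-elim} evaluates $\varphi$ and $h$ only at $\bb$ and at $(v,b')$, where $v\subseteq b$. Both pairs are consistent, so that proof gives the first claim. Its mirror image evaluates $\varphi$ and $h$ at $\bb$ and $(b,v')$, where $(r',v')=\mu(x',y').k_2(a,b;x',y')$. By the first claim and (\ref{eq-above}) we have $b\subseteq v'$, so the mirror image applies as well. \eop

When $\ba$ is a fixed point of $f$ and $X\subseteq V$, the \emph{restriction} of $f$ to $X$ at $\ba$ is the system
\[
(f|X)(\bx)=f(\bx,\ba_{V\setminus X})_X .
\]
It has the fixed point $\ba_X$, whose loops are the loops of $\ba$ contained in $X$.

\section{Gaussian elimination}

Let $f$ be a system on $V$, and let $\pi=(X_1,\ldots,X_n)$ be an ordered partition of $V$ into finitely many, possibly empty, blocks. We define the \emph{result of elimination} $E_\pi(f)$ by induction on $n$. For $n=0$ it is the empty tuple. Otherwise let $X=X_1$ and $Y=V\setminus X$, and put
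\[
\varphi(\by)=(f(-,\by)_X)^\ddag,\qquad h(\by)=f(\varphi(\by),\by)_Y,\qquad \bb=E_{(X_2,\ldots,X_n)}(h).
\]
Then $E_\pi(f)=(\varphi(\bb),\bb)$. For two blocks this is the right-hand side of the pairing identity. Note that $E_\pi(f)$ is $\le_p$-monotonic in $f$.

\begin{thm}
\label{thm-gauss}
The partial stable models of a system $f$ on any set $V$ are exactly the results of elimination. More precisely:
\begin{enumerate}
\item[\rm(a)] Every $E_\pi(f)$ is a partial stable model of $f$.
\item[\rm(b)] If $\bmm$ is a partial stable model, and each of its true atoms lies in a strictly earlier block of $\pi$ than each of its false atoms, then $\bmm\le_p E_\pi(f)$.
\item[\rm(c)] If $N$ is the set of false atoms of a partial stable model $\bmm$, then $\bmm=E_{(V\setminus N,N)}(f)$.
\end{enumerate}
\end{thm}

\pf Part (a) follows from Lemma~\ref{lem-elim} by induction.

(b) Call $\bmm$ \emph{secure} for $f$ if $\bmm\le_p f(\bmm)$ and $\bmm$ has no $(1,u)$-loop. Then for every nonempty set $Z$ of true atoms, $f(\bmm[Z:=u])$ has the value $1$ somewhere on $Z$. We prove (b) for all secure $\bmm$, by induction on $n$. It suffices to show that
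\begin{equation}
\label{eq-secure}
\bmm_X\le_p\varphi(\bmm_Y),\quad\mbox{and $\bmm_Y$ has no $(1,u)$-loop in $h$.}
\end{equation}
Indeed, then $\bmm_Y\le_p f(\bmm)_Y\le_p h(\bmm_Y)$, so $\bmm_Y$ is secure for $h$. By induction $\bmm_Y\le_p\bb$, and thus $\bmm_X\le_p\varphi(\bb)$. By the assumption on $\pi$, one of the following two cases applies.

Suppose first that $X$ contains no false atom of $\bmm$. Let $Z\subseteq Y$ be a possibly empty set of true atoms, and put $\by=\bmm_Y[Z:=u]$ and $\bc=\varphi(\by)$. Let $Z'\subseteq X$ consist of the atoms that are true in $\bmm$ but not in $\bc$. Then $\bmm[Z\cup Z':=u]\le_p(\bc,\by)$, and so
\[
f(\bmm[Z\cup Z':=u])\le_p(\bc,h(\by)).
\]
The left-hand side is therefore nowhere $1$ on $Z'$. If $Z$ is empty, security forces $Z'$ to be empty, so $\bmm_X\le_p\varphi(\bmm_Y)$. If $Z$ is nonempty, the left-hand side is $1$ somewhere on $Z$. Then so is $h(\by)$, and $Z$ is not a loop. This proves (\ref{eq-secure}).

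Suppose next that $\bmm$ has no true atoms, so that only the first half of (\ref{eq-secure}) is in question. Let $k$ be an extension of $f(-,\bmm_Y)_X$, and $(c,c')=k^\ddag=\varphi(\bmm_Y)$. Since $k_2(\emptyset,m'_X)\subseteq m'_X$, the function $s_2$ of $k$ satisfies $c'=s_2(c)\subseteq s_2(\emptyset)\subseteq m'_X$, as required.

(c) By (b), $\bmm\le_p(\varphi(\bb),\bb)$, so $\bb=\bmm_N$. Thus $\varphi(\bb)$ is the least partial stable model of the restriction of $f$ to $X=V\setminus N$ at $\bmm$. Since $\bmm_X$ is such a model by Lemma~\ref{lem-ext}, we get $\varphi(\bb)=\bmm_X$. \eop

\begin{cor}
The pairing identity for $^\ddag$ holds for all divisions of the atoms of a system into two blocks iff the system has exactly one partial stable model.
\end{cor}

When the blocks are single atoms, the well-founded fixed point is not needed to describe the procedure.

\begin{cor}
\label{cor-linear}
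Write a finite ground normal program as a system of equations over $\three$. Eliminate the atoms one by one in any order, each time taking the least solution with respect to $0<u<1$, as a function of the remaining atoms. The result is a partial stable model, and every $\le_p$-maximal partial stable model is the result for some order. In particular, the stable models are exactly the two-valued results.
\end{cor}

\pf Let $k:\three\to\three$ be a system. If $k(u)\ne u$, then $k$ is constant. If $k(u)=u$, then by Lemma~\ref{lem-ext} its only partial stable model is $0$ when $k(0)=0$, and $u$ otherwise. In all cases $k^\ddag$ is the $\le_t$-least fixed point. Now apply Theorem~\ref{thm-gauss}(a), and (b) with an order that lists the true atoms first. \eop

For example, the rules $p\leftarrow\neg q$, $q\leftarrow\neg p$, $q\leftarrow\neg q$ give the equations $p=\neg q$ and $q=\neg p\vee\neg q$. Eliminating $q$ first, we get $q=\neg p\vee u$ and $p=p\wedge u$, hence the stable model $p=0$, $q=1$. Eliminating $p$ first, we get $q=q\vee\neg q$, hence $p=q=u$. So a result need not be maximal.

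\begin{remark}
\label{rem-earlier}{\rm
Many definitions of stable models are collected in \cite{Lif}. The constructions in \cite{SZ,Fages,Teusink} generate stable models by choices that may later be revised, and the tie-breaking semantics \cite{PY} makes choices in components without odd cycles. In Theorem~\ref{thm-gauss} the only choice is the ordered partition. Gaussian elimination for monotonic Boolean equations, each marked as a least or greatest fixed point, is studied in \cite{Mader}. Nested well-founded definitions occur in \cite{DBS,MHBD}. We are not aware of an earlier identification of the results of elimination with the partial stable models.}
\end{remark}

\section{Some semantics}

We now state the laws of Section~\ref{sec-laws} for operations that may return several fixed points. This section and the next can be read in two ways: either all sets of atoms and all index sets are finite, or they are all arbitrary. The proofs are the same.

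\begin{deff}
\label{def-sem}
A \emph{semantics} $\M$ assigns to every system $f$ a nonempty set $\M(f)$ of fixed points of $f$, called its \emph{models}, subject to the following four laws.
\end{deff}

\law{Renaming} $\M$ commutes with bijections between sets of atoms.

\law{Monotonicity}
If $f\le_p g$, then every model of $f$ is $\le_p$ some model of $g$, and every model of $g$ is $\ge_p$ some model of $f$.

\law{Splitting}
$(\ba,\bb)$ is a model of $\bx=f(\bx,\by)$, $\by=g(\by)$ iff $\bb\in\M(g)$ and $\ba\in\M(f(-,\bb))$.

\law{Functoriality}
Let $I\ne\emptyset$ and let $\Delta:\three^V\to\three^{I\times V}$ be the diagonal. If $f\circ\Delta=\Delta\circ g$, then $\Delta(\ba)\in\M(f)$ iff $\ba\in\M(g)$.

\medskip

A semantics is \emph{single-valued} if each $\M(f)$ is a singleton $\{f^*\}$. In that case the definition amounts to the first five laws of Section~\ref{sec-laws}, with monotonicity expressing that $f^*(\bz)=f(-,\bz)^*$ is a monotonic function of the parameter. The set-valued form of the pairing identity is the following.

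\law{Closure under elimination}
For a system (\ref{eq-sys}), let $\varphi$ be $\le_p$-monotonic with $\varphi(\by)\in\M(f(-,\by))$ for all $\by$, and let $h(\by)=g(\varphi(\by),\by)$. If $\bb\in\M(h)$, then $(\varphi(\bb),\bb)$ is a model of the system.

\medskip

The \emph{dual} of $\M$ is given by $f\mapsto\neg\M(\neg\circ f\circ\neg)$. As $\neg$ is an automorphism for $\le_p$, duality preserves all these laws and the pairing inequality.

Let $\K(f)=\{f^\dagger\}$. For each of the six nonempty intervals $J$ of the chain $0<u<1$, let $\M_J(f)$ be the set of fixed points of $f$ having no loop of the types listed below.
\begin{center}
\begin{tabular}{l|l|l}
$J$ & excluded loops & \\ \hline
$\{0\}$ & $(1,u)$, $(u,0)$ & partial stable models\\
$\{1\}$ & $(0,u)$, $(u,1)$ & their duals\\
$\{u\}$ & $(0,u)$, $(1,u)$ & \\
$\{0,u\}$ & $(1,u)$ & lower stable fixed points\\
$\{u,1\}$ & $(0,u)$ & their duals\\
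$\{0,u,1\}$ & none & partial supported models
\end{tabular}
\end{center}
If $\id$ denotes the system $x=x$ of the program $p\leftarrow p$, then $\M_J(\id)=J$. Also $\K$ and $\M_{\{u\}}$ differ on $x=\neg y$, $y=\neg x$. Thus the seven assignments are distinct.

\begin{prop}
\label{prop-six}
Each $\M_J$ is a semantics closed under elimination.
\end{prop}

\pf By duality we may assume $J\ne\{1\}$. Renaming is clear. Closure under elimination follows from Lemma~\ref{lem-elim} and its dual. For splitting, note that a loop of $\bb$ in $g$, or of $\ba$ in $f(-,\bb)$, is a loop of $(\ba,\bb)$. Conversely, a loop of $(\ba,\bb)$ either meets the atoms of $g$ in a loop of $\bb$, or is a loop of $\ba$.

For functoriality, a $(b,c)$-loop $X$ of $\ba$ gives the loop $I\times X$ of $\Delta(\ba)$. Conversely, let $Y$ be a $(b,c)$-loop of $\Delta(\ba)$, and let $X$ be its projection to $V$. The tuple $\Delta(\ba[X:=c])$ lies $\le_p$-below $\Delta(\ba)[Y:=c]$ if $c=u$, and above it otherwise. In both cases its image under $f$ has the value $c$ on $Y$. This image is $\Delta(g(\ba[X:=c]))$, so $X$ is a $(b,c)$-loop of $\ba$.

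If $X$ is a $(c,u)$-loop of a fixed point $\ba$, then $f(\ba[X:=u])\le_p\ba[X:=u]$. Hence $f^\dagger$ has no such loop. So $\M_J(f)$ has a least element, namely $f^\dagger$ if $u\in J$, and $f^\ddag$ if $J=\{0\}$. This element is monotonic in $f$, which gives nonemptiness and the second half of monotonicity.

For the first half, let $f\le_p g$ and $\ba\in\M_J(f)$. If $J=\{0\}$, then by Theorem~\ref{thm-gauss} there is a $\pi$ with $\ba=E_\pi(f)\le_p E_\pi(g)\in\M_J(g)$. If $u\in J$, let $\bb$ be least such that $\ba\le_p\bb$ and $g(\bb)\le_p\bb$. It exists and is a fixed point of $g$, since $\ba\le_p g(\ba)$. Suppose that $X$ is a $(c,u)$-loop of $\bb$. By minimality $\bb[X:=u]$ is not above $\ba$, so the set $X'$ of atoms of $X$ with value $c$ in $\ba$ is nonempty. Since $f(\ba[X':=u])\le_p g(\bb[X:=u])$, the set $X'$ is a $(c,u)$-loop of $\ba$. Hence $\bb\in\M_J(g)$. \eop

\begin{prop}
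\label{prop-single}
The operations $^\dagger$, $^\ddag$ and the dual of $^\ddag$ are single-valued semantics satisfying the pairing inequality. Moreover, $\K$ is closed under elimination.
\end{prop}

\pf Each of them is monotonic and selects the least element $f^*$ of $\M_J(f)$, for a fixed $J$. Renaming, splitting and the pairing inequality therefore follow from Proposition~\ref{prop-six}. If $f\circ\Delta=\Delta\circ g$, the same proposition gives $f^*\le_p\Delta(g^*)$. Let $f_0((\bx_i)_{i\in I})=\Delta(g(\bigotimes_i\bx_i))$. Then $f_0\le_p f$ and $f_0\circ\Delta=\Delta\circ g$, and all fixed points of $f_0$ are diagonal. Hence $\Delta(g^*)=f_0^*\le_p f^*$. The last claim is the pairing identity for least fixed points of monotonic functions on chain-complete posets \cite{Bekic,BE}. \eop

\section{No other semantics}

In this section $\M$ is a semantics and $J=\M(\id)$. We ignore the system on the empty set, for which all claims are trivial. Two special cases of monotonicity will be used often. Let $f\le_p g$.
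\begin{itemize}
\item[(U)] Every two-valued model of $f$ is a model of $g$.
\item[(D)] If $\bot$ is a model of $g$, then it is a model of $f$.
\end{itemize}
We write $f^{\ba}$ for the system $\bx\mapsto f(\bx\otimes\ba)$, so that $f^{\ba}\le_p f$. For $c\in\{0,1\}$, let $e_c(x)=x\otimes c$. Thus $e_0(x)=x\wedge u$ and $e_1(x)=x\vee u$. We have $e_c\le_p\id$, and the fixed points of $e_c$ are $c$ and $u$.

\begin{lem}
\label{lem-freeze}
If $\ba\in\M(f)$, then $\ba\in\M(f^{\ba})$, and $\ba_X\in\M(f|X)$ for every restriction at $\ba$.
\end{lem}

\pf Let $F$ be $\le_p$-monotonic with $F(\bx,\bx)=f(\bx)$. By functoriality, $(\ba,\ba)$ is a model of $\bx=F(\bx,\by)$, $\by=f(\by)$. By splitting, $\ba\in\M(F(-,\ba))$. For the first claim take $F(\bx,\by)=f(\bx\otimes\by)$. For the second, let $Y=V\setminus X$, take $F(\bx,\by)=(f(\bx_X,\by_Y)_X,f(\by)_Y)$, and use splitting once more. \eop

\begin{lem}
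\label{lem-loops}
Let $c\in\{0,1\}$.
\begin{enumerate}
\item[\rm(a)] If $c\in J$ and $k$ is a system with $k(\bar c)=\bar c$, then $\bar c\in\M(k)$.
\item[\rm(b)] If a model of some system has a $(c,u)$-loop, then $c\in J$.
\item[\rm(c)] If a model of some system has a $(u,c)$-loop, then $u\in\M(e_c)$.
\end{enumerate}
\end{lem}

\pf (a) By Lemma~\ref{lem-freeze}, $c\in\M(e_c)$. Let $k_0$ fix $\bar c$ and map all other tuples to $\bot$. Then $k_0\circ\Delta=\Delta\circ e_c$ and $k_0\le_p k$. Apply functoriality and (U).

For (b) and (c), let $k$ be the restriction of the system to the loop, at the given model. It fixes both $\bar c$ and $\bot$, so $k^{\bar c}\circ\Delta=\Delta\circ e_c$. In case (b), Lemma~\ref{lem-freeze} gives $\bar c\in\M(k^{\bar c})$. Hence $c\in\M(e_c)$, and $c\in J$ by (U). In case (c), Lemma~\ref{lem-freeze} and (D) give $\bot\in\M(k^{\bar c})$. Hence $u\in\M(e_c)$. \eop

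\begin{thm}
\label{thm-three}
There are exactly three single-valued semantics, in the sense of Definition~\ref{def-sem}, that satisfy the pairing inequality: the Kripke--Kleene fixed point, the well-founded fixed point and its dual.
\end{thm}

\pf The three operations qualify by Proposition~\ref{prop-single}, and they differ on $\id$. Let $^*$ be any such semantics and $v=\id^*$. By duality we may assume $v\in\{0,u\}$. If $v=0$, then $e_0^*=0$ by Lemma~\ref{lem-loops}(a). Thus, for either value of $v$, parts (b) and (c) of that lemma give
\begin{equation}
\label{eq-inside}
f^*\in\M_{\{v\}}(f)\quad\mbox{for all }f.
\end{equation}
Let $\bw$ be the least element of $\M_{\{v\}}(f)$, that is, $f^\ddag$ or $f^\dagger$. Suppose that the set $X$ on which $\bw$ and $f^*$ differ is nonempty. Then $\bw_X=\bot$, the tuple $\ba=(f^*)_X$ is two-valued, and the restrictions of $f$ to $X$ at $\bw$ and at $f^*$ coincide. Let $k=(f|X)^{\ba}$. By Lemma~\ref{lem-freeze}, $k^*=\ba$. Moreover, $k(\bot)=\bot$ and all values of $k$ are $\le_p\ba$. If $v=0$, then $\bot$ has no $(u,0)$-loop in $k$, because it has none in $f|X\ge_p k$.

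Let $T$ and $N$ be the sets of true and false atoms of $\ba$. We eliminate $N$ first:
\[
\varphi(\by)=(k(-,\by)_N)^*,\qquad h(\by)=k(\varphi(\by),\by)_T .
\]
The tuple $\varphi(\bot)$ has its values in $\{0,u\}$. If its set of false atoms were nonempty, this set would be both a $(u,0)$-loop of $\bot$ in $k$ and a $(0,u)$-loop of $\varphi(\bot)$ in $k(-,\bot)_N$. The former is impossible when $v=0$, and the latter contradicts (\ref{eq-inside}) when $v=u$. Hence $\varphi(\bot)=\bot$ and $h(\bot)=\bot$.

The pairing inequality gives $\ba\le_p(\varphi(h^*),h^*)$. If $T$ is empty, this says $\ba\le_p\bot$, which is false. Otherwise $h^*=\bar 1$, and $T$ is a $(1,u)$-loop of $h^*$, contradicting (\ref{eq-inside}). Therefore $f^*=\bw$. \eop

\begin{thm}
\label{thm-seven}
There are exactly seven semantics, in the sense of Definition~\ref{def-sem}, that are closed under elimination: $\K$ and the six semantics $\M_J$.
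\end{thm}

\pf These seven qualify by Propositions~\ref{prop-six} and~\ref{prop-single}. Let $\M$ be closed under elimination. It then has the following form of the double dagger identity.
\begin{itemize}
\item[(E)] If $F$ and $\varphi$ are $\le_p$-monotonic, $F(\bx,\bx)=f(\bx)$ for all $\bx$, and $\varphi(\by)\in\M(F(-,\by))$ for all $\by$, then $\M(\varphi)\subseteq\M(f)$.
\end{itemize}
Indeed, eliminating $\bx$ from $\bx=F(\bx,\by)$, $\by=F(\bx,\by)$ leaves the system $\varphi$. So each $\bb\in\M(\varphi)$ yields the model $(\bb,\bb)$, and functoriality gives $\bb\in\M(f)$.

\step{Step 1: $J$ is an interval, and $\M(f)\subseteq\M_J(f)$ for all $f$.}
Let $c\in\{0,1\}$. If $J\ne\{c\}$, then $u\in\M(e_c)$, by the second half of monotonicity applied to $e_c\le_p\id$. Suppose that $u$ is a model of both $e_0$ and $e_1$. The function $F(x,y)=(x\wedge u)\vee y$ satisfies $F(x,x)=x$ and $F(-,0)=e_0$, while $F(-,u)$ and $F(-,1)$ are constant with values $u$ and $1$. So (E) applies with $\varphi=e_1$ and gives $u\in J$. It follows that either $u\in J$, or else $J=\{c\}$ and $u\notin\M(e_c)$ for some $c\in\{0,1\}$. The inclusion now follows from Lemma~\ref{lem-loops}(b),(c).

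\step{Step 2: separating the undefined atoms.}
Let $\ba$ be a fixed point of $f$, let $Y$ be its set of undefined atoms, and $X=V\setminus Y$. We claim that if $\ba_X\in\M(f|X)$ and $\bot\in\M(f|Y)$, then $\ba\in\M(f)$. Since $f|X\le_p f(-,\by)_X$ for every $\by$, property (U) allows us to eliminate $X$ using the constant function $\varphi(\by)=\ba_X$. The remaining system is $f|Y$, which proves the claim.

When $\ba=f^\dagger$, the hypothesis on $X$ always holds. Indeed, $((f|X)^\dagger,\bot)$ is a fixed point of $f$ below $\ba$. So $(f|X)^\dagger=\ba_X$, and being two-valued, this is the only fixed point of $f|X$.

\step{Step 3: if $\bot\in\M_J(f)$, then $\bot\in\M(f)$.}
First let $k$ be a system with $k(\bot)=\bot$ that is anti-monotonic for $\le_t$. Then $k(\bar 0)\le_p\bar 1$ and $k(\bar 1)\le_p\bar 0$. Raising these two values to $\bar 1$ and $\bar 0$ gives a system $k'\ge_p k$ with $k'\circ\Delta=\Delta\circ\neg$. The only fixed point of $\neg$ is $u$, so $\bot\in\M(k)$ by functoriality and (D).

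If $u\in J$, the same argument with $\id$ in place of $\neg$ applies to $\le_t$-monotonic systems fixing $\bot$. By Step~2, it follows in this case that $k^\dagger\in\M(k)$ for every $\le_t$-monotonic system $k$.

Now let $\bot\in\M_J(f)$. By duality we may assume $J\ne\{1\}$. Define $F$ by (\ref{eq-split}) from an extension $\hat f$. For consistent $\by$ we have $F(-,\by)=p_1\times p_2$, where
\[
p_1=\hat f_1(-,y')\le\hat f_1(-,y)\le\hat f_2(y,-)=p_2 .
\]
So $F(-,\by)$ restricts to a $\le_t$-monotonic system. If $u\in J$, let $\varphi(\by)=(\mu p_1,\nu p_2)$, its Kripke--Kleene fixed point. If $J=\{0\}$, let $\varphi(\by)=(\mu p_1,\mu p_2)=S(\hat f)(\by)$, its only partial stable model. Then $\varphi(\by)\in\M(F(-,\by))$, by the previous paragraph or by Step~1, respectively. In both cases $\varphi$ is $\le_p$-monotonic and $\le_t$-anti-monotonic, and $\varphi(\bot)=\bot$. Thus $\bot\in\M(\varphi)$, and $\bot\in\M(f)$ by (E).

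Together with Step~2, this shows that
\begin{equation}
\label{eq-kk}
u\in J\quad\mbox{implies}\quad f^\dagger\in\M(f)\mbox{ for all }f.
\end{equation}
It also shows that $\M=\M_J$ as soon as every two-valued member of each $\M_J(f)$ is a model. In the remaining steps, $T$ and $N$ denote the sets of true and false atoms of the two-valued tuple $\ba$ under consideration.

\step{Step 4: if $J\ne\{u\}$, then $\M=\M_J$.}
By duality we may assume $0\in J$. Let $\ba\in\M_J(f)$ be two-valued. It has the same loops in $f^{\ba}$ as in $f$. So by (U) we may replace $f$ by $f^{\ba}$, and assume that all values of $f$ are $\le_p\ba$. For $\by\in\three^N$, the system $k_{\by}=f(-,\by)_T$ then takes values in $\{u,1\}^T$. Define a $\le_p$-monotonic function by
\[
\varphi(\bar 0)=\bar 1,\qquad \varphi(\by)=k_{\by}^\dagger\quad\mbox{for }\by\ne\bar 0 .
\]
We check that $\varphi(\by)\in\M(k_{\by})$. If $1\in J$, then also $u\in J$, and we use (\ref{eq-kk}) and Lemma~\ref{lem-loops}(a). Suppose $1\notin J$. Any fixed point of $k_{\by}$ other than $k_{\by}^\dagger$ has a $(1,u)$-loop, namely the set on which the two differ. Hence $\M(k_{\by})=\{k_{\by}^\dagger\}$ by Step~1. Also $k_{\bar 0}^\dagger=\bar 1$, since $\ba$ has no $(1,u)$-loop.

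Eliminating $T$ by means of $\varphi$ leaves a system $h$ with $h(\bar 0)=\bar 0$. By Lemma~\ref{lem-loops}(a), $\bar 0\in\M(h)$. Hence $\ba=(\bar 1,\bar 0)\in\M(f)$.

\smallskip

From now on let $J=\{u\}$ and $\M\ne\K$. Consider the system
\[
w(x,y)=(\neg e_0(y),\neg e_1(x)).
\]

\step{Step 5: $(1,0)\in\M(w)$.}
Some system has a model other than its Kripke--Kleene fixed point. Restrict it to the set on which the two differ. By Lemma~\ref{lem-freeze}, we obtain a system $k$ on a nonempty set $V$ with $k(\bot)=\bot$ and a two-valued model $\ba$. Let $\sigma:\three^V\to\three^V$ negate the coordinates in $N$, so that $\sigma(\bar 1)=\ba$. Let $\ell$ be the following system in the variables $x_p,y_p$, $p\in V$:
\[
\begin{array}{lll}
x_p=k(\sigma(\neg\by))_p,\quad & y_p=\neg x_p\quad & (p\in T),\\[2pt]
y_p=k(\sigma(\bx))_p, & x_p=\neg y_p & (p\in N).
\end{array}
\]
The equations in the second column are not recursive, so they have a unique solution in terms of $\bx_T$ and $\by_N$. After their elimination we have $\sigma(\neg\by)=\sigma(\bx)=(\bx_T,\by_N)$, and the remaining system is $k$. Hence $\bb=(\bar 1,\bar 0)$, in which all $x_p$ are true and all $y_p$ false, is a model of $\ell$. By Lemma~\ref{lem-freeze} it is a model of $\ell^{\bb}$. Since $k$ fixes $\bot$ and $\ba$, we have $\ell^{\bb}\circ\Delta=\Delta\circ w$, where $\Delta(x,y)=(\bar x,\bar y)$. The claim follows by functoriality.

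\step{Step 6: $\M=\M_{\{u\}}$.}
Let $\ba\in\M_{\{u\}}(f)$ be two-valued. Put
\[
F(\bx,\by)=(f(\bx_T,\by_N)_T,\ f(\by_T,\bx_N)_N),\qquad \varphi(\by)=F(-,\by)^\dagger .
\]
If $\by_N=\bar 0$, then $\varphi(\by)_T=(f|T)^\dagger=\bar 1$, because $\ba$ has no $(1,u)$-loop. Likewise, if $\by_T=\bar 1$, then $\varphi(\by)_N=\bar 0$. Let $\varphi_0$ be the system that has the value $1$ on $T$ when $\by_N=\bar 0$, the value $0$ on $N$ when $\by_T=\bar 1$, and the value $u$ in all other cases. Then $\varphi_0\le_p\varphi$. By (\ref{eq-kk}), (E) and (U), it suffices to show that $\ba\in\M(\varphi_0)$.

If $T$ or $N$ is empty, then $\varphi_0$ is constant with value $\ba$. Otherwise, give every atom in $N$ a new partner with the same right-hand side as the atoms in $T$. Give every atom in $T$ a new partner with the same right-hand side as the atoms in $N$. The enlarged system $\varphi_1$ has two atoms for each original one, and $\varphi_1\circ\Delta=\Delta\circ w$. By Step~5, $\Delta(1,0)$ is a model of $\varphi_1$. The original atoms do not depend on the new ones, so splitting gives $\ba\in\M(\varphi_0)$. \eop

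\begin{cor}
\label{cor-char}
Among the semantics of Definition~\ref{def-sem}:
\begin{enumerate}
\item[\rm(a)] the partial stable semantics is the only one that is closed under elimination and has $\M(\id)=\{0\}$;
\item[\rm(b)] the well-founded semantics is the only single-valued one that satisfies the pairing inequality and has $\id^*=0$;
\item[\rm(c)] the Kripke--Kleene semantics is the only single-valued one that satisfies the pairing identity;
\item[\rm(d)] the partial supported semantics is the only one that is closed under elimination and has $0,1\in\M(\id)$.
\end{enumerate}
\end{cor}

\pf Parts (a), (b) and (d) are read off from the two theorems. For (c), the pairing identity makes a single-valued semantics closed under elimination, and every $\M_J$ gives three models to $x=\neg y$, $y=\neg x$. \eop

\begin{remark}
\label{rem-dix}{\rm
The classification of semantics of logic programs by abstract properties was initiated by Dix \cite{Dix}. Brass and Dix \cite{BD97,BD99} characterize the stable and well-founded semantics through program transformations such as partial evaluation. Those transformations refer to the syntax of rules and treat positive and negative literals differently. The laws used here refer only to the operator of a program and the precision order. Duals of the well-founded and stable semantics have appeared in \cite{LSS,Hitzler}, and the former is called co-well-founded in \cite{DBS,MHBD}.}
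\end{remark}

\section{Conclusion}

We showed that the three identities refuted in \cite{CE} describe the other fixed points of approximation fixed point theory. Applied to the well-founded fixed point, the pairing identity yields the partial stable models of a three-valued system. Over arbitrary complete lattices, the double dagger identity yields the stable fixed points and the composition identity yields all fixed points. For three-valued systems, the remaining laws leave seven semantics closed under elimination, and three single-valued semantics with the pairing inequality.

Two questions remain. The first is to describe the partial stable models that arise when a finite program is solved one atom at a time. By Corollary~\ref{cor-linear} and the example after it, they include the maximal ones and may include others. The second is to extend the two classifications to $\bCL$, where inconsistent pairs are present and Theorem~\ref{thm-unique} covers only the well-founded case.

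The infinite-valued semantics of \cite{RW} refines the well-founded semantics, and its fixed point operation satisfies all identities of iteration theories \cite{Esik}. By Corollary~\ref{cor-char}(c), no three-valued semantics in our sense can be single-valued, satisfy the pairing identity and make $p\leftarrow p$ false.

\end{document}
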